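# Limits of peeling and flipping on balanced products of lossless expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishna and Pattison showed that Small-Set-Peeling corrects, in linear time, every erasure below the design distance of a quantum expander code. That distance is $O(\sqrt N)$, and the standard way to improve it is to divide the product by a group. We determine how much expansion the decoder needs in order to survive this quotient.

Suppose both factor graphs expand sets of size up to $s$ with loss $\epsilon$, and let $\theta$ be the loss of the second graph times the degree of the first. For fixed degrees, we show that Small-Set-Peeling corrects $\Omega(s)$ erasures if $\theta\le 1-300\epsilon$. Combined with an envelope-finding rule, it corrects $\Omega(s)$ Pauli errors if $\theta\le 1-40\sqrt\epsilon$. Conversely, for every $\eta>0$ there are products with arbitrarily small $\epsilon$, with $\theta\le1+\eta$ and $s=N^{\Omega(1)}$, whose distance is constant. The threshold as $\epsilon\to0$ is therefore $\theta=1$. In the same sense, the threshold for Small-Set-Flip is $\theta=1/2$. The earlier guarantees of Lin and Hsieh require $\theta<1/12$ for distance and $\theta<1/24$ for decoding.

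The decoding theorems apply to asymptotically good codes. The examples at the two thresholds have polynomial, rather than linear, $s$.

## 1 Introduction

An *erasure* is a fault whose location is known: the decoder receives a set $\mathcal L$ of qubits that contains the error. Classical expander codes recover from erasures by *peeling*, which repeatedly uses a check that sees exactly one erased bit. On a quantum code this rule stalls on the support of any stabilizer generator.

Krishna and Pattison [KP26] overcame the obstacle with *Small-Set-Peeling* (SSPeeling), which may trade erased qubits of a generator for a smaller number of unerased ones. Consider the hypergraph product of a graph in which sets of size up to $s$ expand with loss $\epsilon<1/4$. On this code, SSPeeling corrects $s$ erasures in linear time.

Such a code has $N\ge s^2$ qubits, so a substantially better radius requires a different code. The *balanced product* [BE21, PK22] divides the hypergraph product by a group that acts on both factors. This divides $N$ by the order of the group and preserves the neighborhood of every vertex, so SSPeeling still makes sense. Its analysis does not carry over. That analysis projects the erasure onto the factor graphs, and after the quotient a single qubit projects to an entire orbit.

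**Our main result is a threshold, sharp as $\epsilon\to0$, for when expansion guarantees that SSPeeling survives the quotient.** The threshold is in a parameter $\theta$, the loss of one graph times the degree of the other. There are four consequences, each for sufficiently small $\epsilon$.

1. **A limit for every decoder.** Just above $\theta=1$, the distance can be constant even though all sets up to a polynomial size expand.

2. **Peeling reaches the limit.** For every $\theta<1$, SSPeeling corrects $\Omega(s)$ erasures. With an envelope-finding rule, it corrects $\Omega(s)$ errors.

3. **Flipping stops halfway.** Small-Set-Flip (SSFlip) corrects $\Omega(s)$ errors for every $\theta<1/2$. Just above $1/2$ it can fail on an error of constant weight, in a code where peeling corrects $N^{\Omega(1)}$ errors.

4. **Peeling for good codes.** Known expanders give constant-rate codes on which both peeling-based decoders have radius $\Omega(N)$.

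### 1.1 Our Results

Full definitions are in Section 3. Let $G_1$ and $G_2$ be biregular bipartite graphs on $V_1\sqcup C_1$ and $V_2\sqcup C_2$, with free actions of a common group. For each of the four sides $U$, let $\Delta_U$ be its degree. Suppose that every $S\subseteq U$ with $|S|\le s$ has at least $(1-\epsilon_U)\Delta_U|S|$ neighbors. Put

$$
\Delta=\max_U\Delta_U,\qquad \epsilon=\max_U\epsilon_U,\qquad
\theta=\max\left(\epsilon_{V_2}\Delta_{V_1},\ \epsilon_{C_2}\Delta_{C_1}\right).
$$

We call $\theta$ the *cross-loss*. The balanced product of $G_1$ and $G_2$ is a quantum LDPC code, and $N$ denotes its number of qubits.

**Lower bounds.**

**Theorem 1.** *Let $\epsilon_0,\eta>0$ and $r\ge1$. Each of the following holds for some infinite family of balanced product codes with fixed degrees, constant rate and $\epsilon\le\epsilon_0$.*

1. *$\theta\le1+\eta$ and $s=N^{\Omega(1)}$, but the distance is $O(1)$.*
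2. *$\theta\le\frac12+\eta$, $\ \theta+40\sqrt\epsilon\le1$ and $s=N^{\Omega(1)}$. Moreover, some error of weight $O(1)$ has a non-zero syndrome whose weight cannot be lowered by flipping any subset of a union of $r$ generator supports. In particular, SSFlip fails on this error.*
3. *$s=\Omega(N)$, but the distance is $O(1)$. Here $\theta$ is a constant that we do not control.*

*The degrees and the implied constants depend on $\epsilon_0$, $\eta$ and $r$.*

**Matching decoders.** The algorithm Find below is defined in Section 4.4. It tests one qubit at a time.

**Theorem 2.** *The following hold for every balanced product code, whatever the group.*

1. *If $\theta+300\epsilon\le1$, then SSPeeling corrects every erasure of size at most $s/\Delta$. In particular, the distance exceeds $s/\Delta$.*
2. *If $\theta+40\sqrt\epsilon\le1$, then Find followed by SSPeeling corrects every error of weight at most $s/\Delta^2$.*
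3. *If $\theta+300\epsilon\le\frac12$, then SSFlip corrects every error of weight at most $s/(3\Delta^4)$.*

*For fixed $\Delta$, each decoder runs in time linear in the size of the erasure or error.*

**Corollary 3.** *There is a family of constant-rate quantum LDPC codes on which SSPeeling corrects $\Omega(N)$ adversarial erasures, and Find followed by SSPeeling corrects $\Omega(N)$ adversarial errors, both in linear time.*

**Scope.** The thresholds describe what the expansion parameters can guarantee. An individual code above a threshold may still decode well, as hypergraph products do. We do not prove that the thresholds remain sharp if $s$ is required to be linear in $N$. In that regime, Theorem 1(3) shows only that small $\epsilon$ is insufficient. The constants $300$ and $40$ are not optimized.

### 1.2 Related work

**Balanced products of lossless expanders.** The closest work is by Lin and Hsieh [LH22]. They prove linear distance when $\epsilon$ and

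$$
\bar\theta=\max(\epsilon_{V_2},\epsilon_{C_2})\cdot\max(\Delta_{V_1},\Delta_{C_1})\ \ge\ \theta
$$

are both below $1/12$. Their flip decoder works when both are below $1/24$. Theorem 2 raises the bound on the cross-loss to its limit, although it asks for a smaller $\epsilon$ than they do.

The expanders that they conjectured were constructed by Hsieh, Lubotzky, Mohanty, Reiner and Zhang [HLMRZ25]. Cohen, Leigh, Reiner, Ta-Shma and Tzalik [CLRTT26] develop the approach for cubical complexes, again with a flip decoder.

**Erasure recovery and erasure conversion.** The moves of SSPeeling and their correctness are due to [KP26], and SSFlip is due to Leverrier, Tillich and Zémor [LTZ15]. Our Find is Viderman's algorithm [Vid13] with different thresholds for the two kinds of qubits.

Krishna, Livni Navon and Wootters [KLW24] adapted Viderman's algorithm to hypergraph products and proposed the Lin–Hsieh codes as the next target. Corollary 3 carries this out. Ostrev [Ost26] gave an adaptation to hypergraph products that needs only $\epsilon<1/3$. It works with the row and column supports of the syndrome, and so it also relies on projections.

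**Short logical operators.** The operator behind parts 1 and 3 of Theorem 1 is a pair of identity matrices, and it is not new. Lee [Lee26] exhibits it in an abelian lifted product. Raveendran, Declercq and Vasić [RDV25] study related distance drops in quasi-cyclic lifted products. What we add is that this operator is extremal in $\theta$, and that a diluted version of it is extremal for flipping.

## 2 Technical Overview

There are two kinds of qubits: $V$-qubits, from $V_1\times V_2$, and $C$-qubits, from $C_1\times C_2$. A small set of qubits of one kind expands almost perfectly. So the only serious threat to unique neighbors is a check that meets one qubit of each kind. Any two such qubits also lie in a common generator.

### 2.1 Cancellation along a diagonal

In [KP26], these cancellations concentrate inside generators, where an exchange of qubits removes them. A quotient allows them to be spread out.

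**Vignette #1.** Take $G_1=G_2$ and consider the diagonal, which consists of all pairs $(u,u)$. The check $(v,c)$ meets it twice if $vc$ is an edge, and does not meet it otherwise. Each generator contains at most two diagonal qubits.

In the hypergraph product, the diagonal is larger than $s$ and does no harm. In the quotient, its size is the number of vertex orbits, which can be constant. If the graph has large girth, small sets lose only about one neighbor per vertex, and then $\theta\approx1$.

**Vignette #2.** Now build $G_2$ from two kinds of edges. Slightly more than half of them are paths of length two that begin with an edge of $G_1$. The rest are unrelated to $G_1$. Only the paths cause appreciable loss, so $\theta\approx1/2$.

An analogue of the diagonal cancels exactly the checks that come from paths. Each of its $V$-qubits keeps slightly fewer than half of its checks as unique neighbors. That is ample for peeling, and just too few for flipping.

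### 2.2 Counting in place of projections

To show that these examples are the worst possible, let $b$ be the number of checks of a $V$-qubit. It is also the number of $C$-qubits in a generator.

A $V$-qubit lies in $\Delta_{V_1}$ generators. By expansion, a generator in a small family loses at most $\epsilon_{V_2}b$ of its $C$-qubits to overlaps, on average. Spread-out cancellations must be paid for by these overlaps. They therefore affect at most about $\Delta_{V_1}\epsilon_{V_2}b\le\theta b$ checks per $V$-qubit.

Lemma 12 makes this precise. Either some qubit has many unique neighbors, or some generator is almost isolated from the rest of the set. All three parts of Theorem 2 follow from this lemma.

## 3 Background & Definitions

### 3.1 Expander graphs

The graphs $G_1,G_2$ are simple and biregular, with all degrees at least $2$. We write $\Gamma$ for neighborhoods, and fix an integer $s\ge2$.

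**Definition 4.** A side $U$ of degree $\Delta_U$ has *loss* $\epsilon_U$ if $|\Gamma(S)|\ge(1-\epsilon_U)\Delta_U|S|$ for all $S\subseteq U$ with $|S|\le s$.

Taking for $S$ two vertices with a common neighbor gives

$$
\epsilon_U\Delta_U\ge\tfrac12. \tag{1}
$$

We use three standard consequences of expansion.

**Fact 5.** *Let $S\subseteq U$ with $|S|\le s$, and let $\deg_S(u)=|\Gamma(u)\cap S|$.*

1. *$\sum_{u\in\Gamma(S)}(\deg_S(u)-1)\le\epsilon_U\Delta_U|S|$.*
2. *At most $2\epsilon_U\Delta_U|S|$ edges from $S$ end at vertices $u$ with $\deg_S(u)\ge2$.*
3. *For every $f:U\to\mathbb Z_{\ge0}$ supported on $S$,*

$$
\sum_u\Big(\sum_{t\in\Gamma(u)}f(t)-\max_{t\in\Gamma(u)}f(t)\Big)\le\epsilon_U\Delta_U\sum_t f(t).
$$

*Proof.* The sum in item 1 equals $\Delta_U|S|-|\Gamma(S)|$. Item 2 follows because $k\le2(k-1)$ for $k\ge2$. For item 3, apply item 1 to each set $\{t:f(t)\ge j\}$ and sum over $j\ge1$. ∎

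The next result is needed only for Theorem 1(3) and Corollary 3. It follows from [LH22, Theorem 11], whose hypothesis is established in [HLMRZ25, Theorem 2.2 and Appendix A].

**Theorem 6** ([LH22, HLMRZ25]). *For every $\epsilon_0>0$ there is an infinite family of pairs $G_1,G_2$ with fixed degrees and free actions of a common group of order $\ell$, such that $|C_i|<|V_i|=\Theta(\ell)$, $\ s=\Omega(\ell)$ and $\epsilon,\theta\le\epsilon_0$.*

### 3.2 Balanced product codes

Let a group $\mathbb G$ of order $\ell$ act on $G_1$ and $G_2$ by automorphisms that preserve the sides, freely on vertices. Write $[u_1,u_2]$ for the orbit of $(u_1,u_2)$ under the simultaneous action.

**Definition 7.** The *balanced product code* has qubits $\mathcal Q_V\sqcup\mathcal Q_C$, checks $\mathcal X$ and generators $\mathcal Z$, where

$$
\mathcal Q_V=(V_1\times V_2)/\mathbb G,\quad
\mathcal Q_C=(C_1\times C_2)/\mathbb G,\quad
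\mathcal X=(V_1\times C_2)/\mathbb G,\quad
\mathcal Z=(C_1\times V_2)/\mathbb G.
$$

The element $[u_1,u_2]$ is adjacent to $[u_1',u_2]$ for $u_1'\in\Gamma(u_1)$, and to $[u_1,u_2']$ for $u_2'\in\Gamma(u_2)$. These neighbors are distinct because the action is free. The *support* of a check or generator is its set of adjacent qubits.

The trivial group gives the hypergraph product. Counting constraints shows that the number of encoded qubits satisfies

$$
K\ge(|V_1|-|C_1|)(|V_2|-|C_2|)/\ell. \tag{2}
$$

A $Z$-type error is a set $\mathcal E$ of qubits. Its syndrome $\sigma(\mathcal E)$ is the set of checks that meet it an odd number of times. Two errors are *equivalent* if they differ by a sum of generator supports. A decoder *corrects* $\mathcal E$ if it returns an equivalent error.

Exchanging $V_i$ with $C_i$ in both graphs exchanges checks with generators and preserves $s,\Delta,\epsilon$ and $\theta$. It therefore suffices to treat $Z$-type errors.

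For a set $\mathcal S$ of qubits, let $\mathcal S_V=\mathcal S\cap\mathcal Q_V$ and $\mathcal S_C=\mathcal S\cap\mathcal Q_C$. A *unique neighbor* of $\mathcal S$ is a check that meets $\mathcal S$ exactly once. Running times assume constant-time access to adjacency lists and tables.

### 3.3 Local View

Throughout, put $a=\Delta_{C_1}$ and $b=\Delta_{V_2}$.

A *cell* is the orbit of a pair of edges $(c_1\nu_1,\,v_2\zeta_2)$, with $c_1\in C_1$, $\nu_1\in V_1$, $v_2\in V_2$ and $\zeta_2\in C_2$. It is a four-cycle through the generator $[c_1,v_2]$, the $V$-qubit $[\nu_1,v_2]$, the check $[\nu_1,\zeta_2]$ and the $C$-qubit $[c_1,\zeta_2]$.

**Observation 8.**

1. *For sets of size at most $s$, the incidence graphs $\mathcal Z\to\mathcal Q_V$ and $\mathcal Q_C\to\mathcal X$ have degree $a$ and loss $\epsilon_{C_1}$. The incidence graphs $\mathcal Z\to\mathcal Q_C$ and $\mathcal Q_V\to\mathcal X$ have degree $b$ and loss $\epsilon_{V_2}$.*
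2. *Every path of length two through three different classes among $\mathcal Z,\mathcal Q_V,\mathcal X,\mathcal Q_C$ lies in exactly one cell.*

*Proof.* For item 1, fix orbit representatives in the coordinate that does not move. This identifies each incidence graph with a disjoint union of copies of $G_1$ or $G_2$.

For item 2, fix a representative of the middle vertex. Each end of the path has a unique representative adjacent to it. One step is then an edge of $G_1$, and the other is an edge of $G_2$. ∎

The cells of a generator $g$ thus form an $a\times b$ grid. Its rows are the $V$-qubits of $g$, and its columns are the $C$-qubits. The cells in a row or column correspond bijectively to the checks of that qubit. Unlike in a hypergraph product, two cells in different rows and columns may have the same check. For this reason we count cells.

**Definition 9.** Fix a set $\mathcal S$ of qubits. A cell is *mixed* if exactly one of its two qubits is in $\mathcal S$. It is *dirty* if its check contains a qubit of $\mathcal S$ other than those two, and *clean* otherwise. For a generator $g$, let

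$$
x_g=|\mathcal S_C\cap\operatorname{supp}(g)|/b,\qquad y_g=|\mathcal S_V\cap\operatorname{supp}(g)|/a.
$$

The check of a clean mixed cell is a unique neighbor of $\mathcal S$. Distinct clean mixed cells of one generator have distinct checks. Indeed, the check determines its qubit in $\mathcal S$, and Observation 8(2) then determines the cell.

## 4 The decoders & their analysis

### 4.1 Valid Pairs

The following definition and decoder are those of [KP26], phrased in terms of cells.

**Definition 10.** A *valid pair* for an erasure $\mathcal L$ is a generator $g$ together with a set $\mathcal P\subseteq\mathcal L\cap\operatorname{supp}(g)$ such that:

1. $\mathcal P_V$ and $\mathcal P_C$ are non-empty;
2. every cell of $g$ with both qubits in $\mathcal P$ is clean with respect to $\mathcal L$;
3. $|\mathcal P|>|\operatorname{supp}(g)\setminus\mathcal L|$.

To *flip* a set means to add it to the correction modulo 2 and update the syndrome.

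> **Algorithm 1: SSPeeling.** Input: a syndrome and an erasure $\mathcal L$.
>
> While $\mathcal L\neq\emptyset$, make the first available move below, and fail if there is none.
>
> 1. *Peel.* Take a unique neighbor of $\mathcal L$, with erased qubit $q$. Flip $q$ if the check is unsatisfied. Remove $q$ from $\mathcal L$.
> 2. *Exchange.* Take a valid pair $(g,\mathcal P)$. Flip a set $\mathcal F\subseteq\mathcal P$ that satisfies the checks of the cells in condition 2. Replace $\mathcal L$ by $(\mathcal L\cup\operatorname{supp}(g))\setminus\mathcal P$.

**Lemma 11** (after [KP26]). *Suppose every non-empty set of at most $k$ qubits has a unique neighbor or a valid pair. Then SSPeeling corrects every erasure $\mathcal L$ with $|\mathcal L|\le k$, in time $O_\Delta(|\mathcal L|)$.*

*Proof.* Both moves shrink $\mathcal L$, so a move is available until $\mathcal L$ is empty. We check that the residual error stays equivalent to some $\mathcal E\subseteq\mathcal L$. This is immediate for a peel.

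In an exchange, the syndrome gives the sum of the error bits on each pair in $\mathcal P_V\times\mathcal P_C$. These equations have exactly two solutions, $\mathcal F=\mathcal E\cap\mathcal P$ and $\mathcal F=\mathcal P\setminus\mathcal E$. Hence one of $\mathcal E\oplus\mathcal F$ and $\mathcal E\oplus\mathcal F\oplus\operatorname{supp}(g)$ avoids $\mathcal P$. That set lies in the new erasure.

Whether a check or generator offers a move depends only on the qubits within distance three of it. Keep lists of those that do. The lists take time $O_\Delta(|\mathcal L|)$ to build, and time $O_\Delta(1)$ to update after each move. ∎

### 4.2 Structure of small sets

**Lemma 12.** *Let $0<\gamma\le\frac12$ and $\epsilon\le\gamma/100$. Let $\mathcal S$ be a non-empty set of at most $s/\Delta$ qubits. Then at least one of the following holds.*

- *(a) Some qubit of $\mathcal S_C$ lies in more than $(1-\gamma)a$ unique neighbors of $\mathcal S$.*
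- *(b) Some qubit of $\mathcal S_V$ lies in more than $(1-\theta-150\epsilon/\gamma)\,b$ unique neighbors of $\mathcal S$.*
- *(c) Some generator $g$ has $y_g>0$ and at most $y_g\,ab/5$ dirty cells.*

*Proof.* We assume that (a) and (c) fail, and prove (b). Let

$$
m_V=b|\mathcal S_V|,\qquad m_C=a|\mathcal S_C|,\qquad M=m_V+m_C.
$$

These count the edges from $\mathcal S$ to the checks.

**Claim 13.** $M\le1.6\,m_V/\gamma$.

*Proof of claim.* By Fact 5(2), $\mathcal S_C$ has at least $(1-2\epsilon)m_C$ unique neighbors. At most $m_V$ of them meet $\mathcal S_V$. As (a) fails,

$$
(1-2\epsilon)m_C-m_V\le(1-\gamma)m_C.
$$

Hence $m_V\ge0.98\gamma\,m_C$. The claim follows from $\gamma\le\frac12$. ◇

In particular, $m_V>0$. Call a generator *heavy* if $y_g\ge60\epsilon$, and let $\mathcal Z^*$ be the set of heavy generators.

**Claim 14.** *The heavy generators have at most $2\epsilon M+6\epsilon ab|\mathcal Z^*|$ dirty cells in total.*

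*Proof of claim.* We first check that the relevant sets are small. Every heavy generator meets $\mathcal S_V$, so $|\mathcal Z^*|\le\Delta|\mathcal S_V|\le s$. Fact 5(1) gives

$$
60\epsilon a|\mathcal Z^*|\le\sum_{g\in\mathcal Z^*}a y_g\le|\mathcal S_V|+\epsilon a|\mathcal Z^*|.
$$

Since $\epsilon a\ge\frac12$ by (1), we get $|\mathcal Z^*|\le|\mathcal S_V|/2$. Let $\mathcal S^+$ be the union of $\mathcal S$ and the supports of all heavy generators. Each of $\mathcal S_V^+$ and $\mathcal S_C^+$ has size at most $(1+\Delta/2)|\mathcal S|\le s$.

We now count the cells of heavy generators that are dirty because of a qubit of $\mathcal S_V$. Identify each cell with its path $(g,q,\chi)$, where $q$ is its $V$-qubit and $\chi$ is its check. Assign each $V$-qubit that lies in a heavy generator to one such generator.

By Fact 5(1), there are at most $\epsilon a|\mathcal Z^*|$ incidences $(g,q)$ in which $g$ is heavy and $q$ is not assigned to $g$. They account for at most $\epsilon ab|\mathcal Z^*|$ cells.

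Every remaining cell is determined by its edge $(q,\chi)$. If it is dirty because of a qubit of $\mathcal S_V$, then $\chi$ meets $\mathcal S_V^+$ at least twice. By Fact 5(2), the number of such edges is at most

$$
2\epsilon b|\mathcal S_V^+|\le2\epsilon m_V+2\epsilon ab|\mathcal Z^*|.
$$

So at most $2\epsilon m_V+3\epsilon ab|\mathcal Z^*|$ cells are dirty because of $\mathcal S_V$. The same argument with $C$-qubits shows that at most $2\epsilon m_C+3\epsilon ab|\mathcal Z^*|$ are dirty because of $\mathcal S_C$. ◇

As (c) fails, and $6\epsilon\le y_g/10$ for heavy $g$, Claim 14 gives

$$
\frac{ab}5\sum_{g\in\mathcal Z^*}y_g\le2\epsilon M+\frac{ab}{10}\sum_{g\in\mathcal Z^*}y_g.
$$

Let $\mathcal S^\circ$ be the set of qubits of $\mathcal S_V$ that lie in no heavy generator. By the last inequality and Claim 13,

$$
b|\mathcal S_V\setminus\mathcal S^\circ|\le ab\sum_{g\in\mathcal Z^*}y_g\le20\epsilon M\le0.32\,m_V.
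$$

Thus $b|\mathcal S^\circ|\ge0.68\,m_V>0$, and

$$
M\le2.4\,b|\mathcal S^\circ|/\gamma. \tag{3}
$$

The next claim is the only place where $\theta$ enters.

**Claim 15.** *At most $\theta b|\mathcal S^\circ|+60\epsilon m_C$ edges join $\mathcal S^\circ$ to checks that meet $\mathcal S_C$.*

*Proof of claim.* Let $f(g)=|\mathcal S^\circ\cap\operatorname{supp}(g)|$. This function vanishes on heavy generators, so $f\le60\epsilon a$ everywhere. Also $\sum_gf(g)=\Delta_{V_1}|\mathcal S^\circ|\le s$, so its support has size at most $s$.

Each edge in question extends to a path from $\mathcal S^\circ$ through a check to $\mathcal S_C$. By Observation 8(2), such paths correspond bijectively to paths from $\mathcal S^\circ$ through a *generator* to $\mathcal S_C$. By Fact 5(3) for the graph $\mathcal Z\to\mathcal Q_C$, the number of the latter is

$$
\sum_{q\in\mathcal S_C}\ \sum_{g:\,q\in\operatorname{supp}(g)}f(g)
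\ \le\ 60\epsilon a|\mathcal S_C|+\epsilon_{V_2}b\,\Delta_{V_1}|\mathcal S^\circ|.
$$

This is at most $60\epsilon m_C+\theta b|\mathcal S^\circ|$. ◇

By Fact 5(2), at most $2\epsilon m_V$ edges join $\mathcal S^\circ$ to checks that meet $\mathcal S_V$ more than once. Combining this with Claim 15 and (3), the number of edges from $\mathcal S^\circ$ to checks that are not unique neighbors of $\mathcal S$ is at most

$$
\theta b|\mathcal S^\circ|+60\epsilon M\le(\theta+144\epsilon/\gamma)\,b|\mathcal S^\circ|.
$$

Averaging over $\mathcal S^\circ$ gives (b). ∎

### 4.3 Existence of valid pairs

**Lemma 16.** *If $\theta+300\epsilon\le1$, then every non-empty erasure $\mathcal L$ with $|\mathcal L|\le s/\Delta$ has a unique neighbor or a valid pair.*

*Proof.* Suppose $\mathcal L$ has no unique neighbor. Apply Lemma 12 to $\mathcal L$ with $\gamma=\frac12$. Cases (a) and (b) are impossible, so case (c) gives a generator $g$. Write $x=x_g$ and $y=y_g$.

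Every mixed cell is dirty, so

$$
y(1-x)+x(1-y)\le y/5.
$$

As $y>0$, this gives $x\ge\frac45$, and then $y\ge\frac34$. Therefore

$$
|\operatorname{supp}(g)\setminus\mathcal L|\le a/4+b/5<\tfrac12\max(a,b).
$$

Of the $y\,ab$ cells of $g$ with an erased $V$-qubit, at least $\frac45y\,ab\ge\frac35ab$ are clean. These cells are not mixed, so both of their qubits are erased. Some row contains at least $\frac35b$ of them, and some column contains at least $\frac35a$.

Choose that row if $b\ge a$, and that column otherwise. Let $\mathcal P$ consist of the qubits of these clean cells in the chosen line. Conditions 1 and 2 of Definition 10 hold by construction. Condition 3 holds because $|\mathcal P|>\frac35\max(a,b)$. ∎

### 4.4 Finding an envelope

Call a set of qubits *reduced* if $x_g\le\frac12$ for every generator $g$. Subsets of reduced sets are reduced.

**Lemma 17.**

1. *Every error $\mathcal E$ is equivalent to a reduced error of weight at most $\Delta|\mathcal E|$.*
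2. *Suppose $\mathcal S$ is reduced and $g$ satisfies case (c) of Lemma 12. Then $g$ has at least $0.3\,y_g\,ab$ clean mixed cells. Moreover, some qubit of $\mathcal S_V$ lies in at least $0.3\,b$ unique neighbors of $\mathcal S$.*

*Proof.* For item 1, repeatedly add the support of a generator with $x_g>\frac12$. Each step lowers $|\mathcal E_C|$ by at least one and raises $|\mathcal E_V|$ by at most $a$. So the process ends, and $|\mathcal E_V|+a|\mathcal E_C|$ never increases.

For item 2, at least $y_g\,ab/2$ cells of $g$ have their $V$-qubit in $\mathcal S$ and their $C$-qubit outside it. At least $0.3\,y_g\,ab$ of these are clean. They lie in $y_ga$ rows, so some row contains at least $0.3\,b$ of them. ∎

> **Algorithm 2: Find.** Input: a syndrome $\sigma$. Let $\gamma=(1-\theta)/8$.
>
> 1. Set $\mathcal L=\emptyset$ and $\mathcal R=\sigma$.
> 2. Look for a qubit outside $\mathcal L$ that is either a $V$-qubit with at least $2\gamma b$ checks in $\mathcal R$, or a $C$-qubit with at least $(1-\gamma)a$ checks in $\mathcal R$.
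> 3. If there is one, add it to $\mathcal L$, add its checks to $\mathcal R$, and return to step 2. Otherwise output $\mathcal L$.

The threshold for $V$-qubits is low because most of their checks may be cancelled. The high threshold for $C$-qubits is what keeps the envelope small.

**Lemma 18.** *Suppose $\theta+40\sqrt\epsilon\le1$ and $|\mathcal E|\le s/\Delta^2$. On input $\sigma=\sigma(\mathcal E)$, Find returns a set $\mathcal L$ that contains an error equivalent to $\mathcal E$. Moreover,*

$$
\max\big(b|\mathcal L_V|,\ a|\mathcal L_C|\big)\le\frac{|\sigma|}{\gamma-\epsilon}
\qquad\text{and}\qquad|\mathcal L|\le|\sigma|\le s/\Delta. \tag{4}
$$

*Proof.* The hypothesis says that $\epsilon\le\gamma^2/25$. As $\gamma\le\frac18$, we also have $\epsilon\le\gamma/200$. Clearly $|\sigma|\le\Delta|\mathcal E|\le s/\Delta$.

*Size.* Consider any moment at which $|\mathcal L|\le s$. Let $\mu=\max(b|\mathcal L_V|,a|\mathcal L_C|)$. Since $\mathcal R$ contains all checks of $\mathcal L$, expansion gives $|\mathcal R|\ge(1-\epsilon)\mu$. On the other hand, the thresholds give

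$$
|\mathcal R|\le|\sigma|+(1-2\gamma)b|\mathcal L_V|+\gamma a|\mathcal L_C|\le|\sigma|+(1-\gamma)\mu.
$$

Hence $\mu\le|\sigma|/(\gamma-\epsilon)$. By (1), both $(\gamma-\epsilon)a$ and $(\gamma-\epsilon)b$ exceed $2$, so $|\mathcal L|\le|\sigma|$. After one more step, $|\mathcal L|\le s/\Delta+1\le s$. So (4) holds throughout by induction.

*Coverage.* Let $\mathcal E'$ be the reduced error from Lemma 17(1), so that $|\mathcal E'|\le s/\Delta$. Suppose $\mathcal S=\mathcal E'\setminus\mathcal L$ is non-empty when Find stops.

Every unique neighbor of $\mathcal S$ belongs to $\mathcal R$. Indeed, either it meets $\mathcal L$, or it meets $\mathcal E'$ exactly once and lies in $\sigma$. Now apply Lemma 12 to $\mathcal S$.

- In case (a), a qubit of $\mathcal S_C$ meets its threshold.
- In case (b), a qubit of $\mathcal S_V$ meets its threshold, because $1-\theta-150\epsilon/\gamma\ge8\gamma-6\gamma$.
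- In case (c), a qubit of $\mathcal S_V$ meets its threshold by Lemma 17(2), because $0.3>2\gamma$.

Each case contradicts the fact that Find has stopped. ∎

### 4.5 Flipping

SSFlip repeatedly flips a subset of one generator support that strictly lowers the syndrome weight. Our analysis allows any choice among such subsets.

**Lemma 19.** *Suppose $\theta+300\epsilon\le\frac12$. Then SSFlip has a move on every non-empty reduced error $\mathcal S$ with $|\mathcal S|\le s/\Delta$.*

*Proof.* Apply Lemma 12 with $\gamma=\frac12$. In cases (a) and (b), more than half the checks of some qubit are unsatisfied, and we flip that qubit.

In case (c), flip $\mathcal F=\mathcal S\cap\operatorname{supp}(g)$. Each edge from $\mathcal F$ to a check lies in exactly one cell of $g$. So $\sigma(\mathcal F)$ is the sum modulo 2 of the checks of the mixed cells of $g$.

The checks of the clean mixed cells are distinct, and they all change from unsatisfied to satisfied. By Lemma 17(2), there are at least $0.3\,y_g\,ab$ of them. Any other check that changes belongs to one of at most $0.2\,y_g\,ab$ dirty cells. Hence the syndrome weight drops. ∎

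### 4.6 Proof of Theorem 2 and Corollary 3

*Part 1.* Correctness and running time follow from Lemmas 11 and 16. For the distance, let $\mathcal E$ have zero syndrome and weight at most $s/\Delta$. On the erasure $\mathcal E$ with zero syndrome, the output of SSPeeling is equivalent both to $\mathcal E$ and to $\emptyset$. So $\mathcal E$ is trivial.

*Part 2.* The hypothesis forces $\sqrt\epsilon\le1/40$, so it implies the hypothesis of part 1. Apply Lemma 18 and then part 1. Find takes time $O_\Delta(|\sigma|+|\mathcal L|)$ if each qubit keeps a count of its checks in $\mathcal R$.

*Part 3.* SSFlip makes at most $|\sigma(\mathcal E)|\le\Delta|\mathcal E|$ flips, each on at most $2\Delta$ qubits. So the final residual error has weight at most $3\Delta^2|\mathcal E|$. It is equivalent to a reduced error of weight at most $3\Delta^3|\mathcal E|\le s/\Delta$. As no move remains, that reduced error is empty by Lemma 19. Keeping a list of the generators that offer a move gives the running time. ∎

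For Corollary 3, take the graphs of Theorem 6 with $\epsilon_0=10^{-4}$. Then $N=\Theta(\ell)$ and $s=\Omega(N)$, and the rate is constant by (2). Parts 1 and 2 of Theorem 2 apply. ∎

## 5 The examples & their analysis

### 5.1 The diagonal

We include a proof of the following known phenomenon (see Section 1.2).

**Lemma 20.** *Let $G_1=G_2$ be a graph on $V\sqcup C$ with $|V|>|C|$, and use the same action on both copies. Then the balanced product has distance at most $(|V|+|C|)/\ell$.*

*Proof.* Let $\mathcal D=\{[u,u]:u\in V\sqcup C\}$, which has size $(|V|+|C|)/\ell$. The check $[v,c]$ meets $\mathcal D$ in $[v,v]$ and $[c,c]$ if $vc$ is an edge, and nowhere otherwise. So $\mathcal D$ has zero syndrome.

Suppose $\mathcal D$ is a sum of generator supports. Let $B\in\mathbb F_2^{C\times V}$ indicate the pairs $(c,v)$ for which $[c,v]$ occurs in the sum. Let $H\in\mathbb F_2^{C\times V}$ be the adjacency matrix. Comparing the two sides on the $V$-qubits gives $H^{\mathsf T}B=I_V$. This is impossible, because $H$ has rank at most $|C|<|V|$. ∎

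### 5.2 Symmetric graphs with small loss

We combine Margulis's girth argument [Mar82] with the Moore bound of Alon, Hoory and Linial [AHL02]. Their bound implies that a graph with average degree $\bar d\ge2$ and girth greater than $2j$ has at least $(\bar d-1)^j$ vertices. Deducing expansion of small sets from girth is a familiar technique; see, for example, [HMMP24].

**Lemma 21.** *Fix a finite loopless multigraph $T_0$ and $\delta>0$. There is $\kappa>0$ such that the following holds for every large prime $p$, with $\mathbb G=\mathrm{SL}_2(\mathbb F_p)$ and $\ell=|\mathbb G|$. There is a cover $T$ of $T_0$ such that:*

1. *$\mathbb G$ acts freely on $T$, and its orbits are the fibers;*
2. *$T$ has girth greater than $8$;*
3. *every set of $k\le\ell^\kappa$ vertices spans at most $(1+\delta)k$ edges.*

*Proof.* The group $\mathrm{SL}_2(\mathbb Z)$ has free subgroups of every finite rank. Orient the edges of $T_0$, and label them with distinct elements $\pi_e$ of a basis of such a subgroup. Let $T$ have vertex set $V(T_0)\times\mathbb G$. For each edge $e$ from $u$ to $u'$, join $(u,\pi)$ to $(u',\pi\pi_e)$, reducing modulo $p$. The group acts by left multiplication.

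A cycle of length $j$ spells a non-trivial reduced word that equals the identity modulo $p$. Over the integers, this word therefore has an entry of absolute value at least $p-1$. Its entries are at most $\rho^j$ in absolute value, where $\rho$ bounds the operator norms of all $\pi_e^{\pm1}$. Hence $T$ has girth $\Omega(\log p)$.

A subgraph with $k$ vertices and more than $(1+\delta)k$ edges has average degree above $2+2\delta$. The Moore bound then gives $k\ge(1+2\delta)^{\Omega(\log p)}$. As $\ell\le p^3$, item 3 follows. ∎

**The construction.** Fix $0<\eta\le\frac14$ and an integer $d>10$. Put $\lambda=1+\eta$ and $t=2d-20$. Let $T_0$ have three classes of vertices $V_0,C_0,W_0$, of sizes $2d$, $d$ and $d$. Place

- one edge between each vertex of $V_0$ and each vertex of $C_0$;
- two edges between each vertex of $C_0$ and each vertex of $W_0$;
- $t$ edges between each vertex of $V_0$ and each vertex of $W_0$.

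Let $T$ be the cover from Lemma 21 with $\delta=\eta/(10d^2)$. Call its classes $V,C,W$, and set $s=\lfloor\ell^\kappa/(10d^2)\rfloor$.

Let $G_1$ be the subgraph of $T$ on $V_1=V$ and $C_1=C$. Let $G_2$ have sides $V_2=V$ and $C_2=W$, with two kinds of edges. The pair $vw$ is a *direct* edge if $v$ and $w$ are adjacent in $T$. It is an *indirect* edge if they have a common neighbor in $C$. By the girth bound, no edge is of both kinds, and the common neighbor is unique.

**Lemma 22.** *For sets of size at most $s$, these graphs have the following parameters.*

| Side | Degree | Loss |
|---|---|---|
| $V_1$ | $d$ | $\lambda/d$ |
| $C_1$ | $2d$ | $\lambda/(2d)$ |
| $V_2$ | $d(4d-20)$ | $\lambda/(2d-10)$ |
| $C_2$ | $2d(4d-20)$ | $\lambda/(4d-20)$ |

*Proof.* Let $S$ lie in one class, with $|S|\le s$. Every vertex set below has at most $(1+2d+8d^2)|S|\le10d^2|S|$ elements. By Lemma 21, the number of edges it spans in $T$ exceeds its size by at most $\eta|S|$.

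Suppose each vertex of $S$ has $k$ neighbors in a second class, where one of the two classes is $C$. Let $S'$ be the set of all these neighbors. Counting edges in $S\cup S'$ gives $k|S|\le\lambda|S|+|S'|$, that is,

$$
|S'|\ge(k-\lambda)|S|. \tag{5}
$$

This proves the first two rows.

For $G_2$, let $S\subseteq V$ or $S\subseteq W$. Each vertex of $S$ has $k$ neighbors in $C$ and $k'$ direct edges, where $(k,k')=(d,dt)$ or $(2d,2dt)$ respectively. Each vertex of $C$ has $2d$ neighbors in $V$ and $2d$ in $W$. So the degree in $G_2$ is $k'+2dk$, as in the table.

Let $S'$ be the neighborhood of $S$ in $C$, and let $S''$ be its neighborhood in $G_2$. Counting the edges of $T$ in $S\cup S'\cup S''$ gives

$$
(k+k')|S|+2d|S'|\le\lambda|S|+|S'|+|S''|.
$$

Together with (5), this yields $|S''|\ge(k'+2dk-2d\lambda)|S|$. Dividing $2d\lambda$ by the degrees gives the last two losses. ∎

The balanced product of $G_1$ and $G_2$ therefore has

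$$
\epsilon=\frac\lambda d,\qquad\theta=\frac{\lambda d}{2d-10},\qquad a=2d,\qquad b=d(4d-20). \tag{6}
$$

### 5.3 An error that resists flipping

In this product, consider the error

$$
\mathcal E=\{[v,v]:v\in V\}\ \cup\ \{[c,w]:c\in C,\ w\in W,\ cw\text{ is an edge of }T\}.
$$

Its weight is $2d+2d^2$, independently of $p$. Let $h=dt$ be the number of direct edges at a vertex of $V$.

**Lemma 23.** *The syndrome of $\mathcal E$ consists of the checks $[v,w]$ for which $vw$ is a direct edge. In every generator, the cells with unsatisfied checks lie in a single row, and there are at most $h$ of them.*

*Proof.* The check $[v,w]$ meets $\mathcal E_V$ once if $vw$ is an edge of $G_2$, and otherwise not at all. It meets $\mathcal E_C$ once if $vw$ is an indirect edge, and otherwise not at all. This proves the first statement.

The cells of the generator $[c,v]$ are indexed by the pairs $(\nu,w)$ for which $c\nu$ is an edge of $G_1$ and $vw$ is an edge of $G_2$. The check of such a cell is unsatisfied exactly when $\nu w$ is direct. In that case $T$ contains a walk

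$$
c,\nu,w,v\qquad\text{or}\qquad c,\nu,w,c',v\quad\text{with }c'\in C.
$$

*Case 1: $v$ is adjacent to $c$.* Suppose $\nu\ne v$. Adding the edge $vc$ gives a closed walk of length at most $5$ that uses $\nu w$ exactly once. This contradicts the girth bound. So the unsatisfied cells lie in the row $\nu=v$, which contains exactly $h$ of them.

*Case 2: $v$ is not adjacent to $c$.* Then $\nu\ne v$ and $c'\ne c$, so the walk is a path. Two different cells would give two different paths from $c$ to $v$, and hence a cycle of length at most $8$. So there is at most one unsatisfied cell. ∎

In particular, each $V$-qubit lies in at most $h$ unsatisfied checks, and each $C$-qubit lies in at most one.

**Lemma 24.** *Suppose $d\ge100r$, and $d$ is large enough that $\theta\le\frac34$ and $40\sqrt\epsilon\le\frac14$. Let $p$ be sufficiently large. If $\mathcal F$ lies in a union of $r$ generator supports and $\sigma(\mathcal F)\neq\emptyset$, then $|\sigma(\mathcal E\oplus\mathcal F)|>|\sigma(\mathcal E)|$.*

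*Proof.* Suppose not. Then

$$
|\sigma(\mathcal F)|\le2\,|\sigma(\mathcal F)\cap\sigma(\mathcal E)|. \tag{7}
$$

Every check in $\sigma(\mathcal F)$ belongs to a cell of one of the $r$ generators. So Lemma 23 and (7) give $|\sigma(\mathcal F)|\le2rh\le rb$.

For large $p$ we have $|\mathcal F|\le2r\Delta\le s/\Delta^2$. So Lemma 18 applies to $\mathcal F$, with $\gamma\ge1/32$ and $\gamma-\epsilon\ge1/40$. By (4), we may replace $\mathcal F$ by an equivalent set with

$$
|\mathcal F_V|\le40\,|\sigma(\mathcal F)|/b\le40r.
$$

The syndrome is unchanged, so (7) still holds and $\mathcal F\ne\emptyset$. Let $m_V=b|\mathcal F_V|$ and $m_C=a|\mathcal F_C|$.

A $V$-qubit and a $C$-qubit share at most one check in this code. Indeed, the checks of a $V$-qubit all have their first coordinate in one orbit. The checks of a $C$-qubit have their first coordinates in distinct orbits, because $T_0$ has no parallel edges between $V_0$ and $C_0$.

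Counting unique neighbors with Fact 5(2), we obtain

$$
|\sigma(\mathcal F)|\ge(1-2\epsilon)(m_V+m_C)-2|\mathcal F_V||\mathcal F_C|
\ge(1-2\epsilon)m_V+(0.6-2\epsilon)m_C.
$$

On the other hand, Lemma 23 gives

$$
2\,|\sigma(\mathcal F)\cap\sigma(\mathcal E)|\le\frac{2h}b\,m_V+\frac2a\,m_C.
$$

Since $\epsilon\le2/d$ and $d\ge100$,

$$
\frac{2h}b=1-\frac{20}{4d-20}<1-2\epsilon
\qquad\text{and}\qquad\frac2a=\frac1d<0.6-2\epsilon.
$$

This contradicts (7). ∎

### 5.4 Proof of Theorem 1

We may assume $\eta\le\frac14$. Fix $d$ large in terms of $\epsilon_0$, $\eta$ and $r$, and let $p\to\infty$. The codes used for parts 1 and 2 have $N=5d^2\ell$, and $K\ge N/5$ by (2). They also have $s=N^{\Omega(1)}$ and $\epsilon=\lambda/d\le\epsilon_0$.

*Part 1.* Take the balanced product of $G_1$ with itself. By Lemma 22, $\theta=\lambda=1+\eta$. By Lemma 20, the distance is at most $3d$.

*Part 2.* Take the balanced product of $G_1$ and $G_2$. By (6), $\theta\to(1+\eta)/2$ and $\epsilon\to0$ as $d\to\infty$. So for large $d$ we have $\theta\le\frac12+\eta$ and $\theta+40\sqrt\epsilon\le1$. The error $\mathcal E$ has constant weight, and its syndrome is non-zero by Lemma 23. By Lemma 24, no flip inside $r$ generator supports lowers the syndrome weight.

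*Part 3.* Take the first graph from Theorem 6, and form its balanced product with itself. Then $N=\Theta(\ell)$, $s=\Omega(N)$ and $\epsilon\le\epsilon_0$, and the rate is constant by (2). By Lemma 20, the distance is at most $(|V_1|+|C_1|)/\ell=O(1)$. ∎

The restriction to polynomial $s$ in parts 1 and 2 comes only from Lemma 21(3). Covers with the same properties for all $k$ up to a constant fraction of $\ell$ would give both examples with $s=\Omega(N)$. We do not know whether such covers exist. They would be a symmetric version of the ultra-lossless expanders discussed in [HLMRZ25, Section 1.5].
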